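# Interchange local search for the parallel row ordering problem in $O(n^2\log\log n)$ time per iteration after almost quadratic preprocessing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Local search; Facility layout; Parallel row ordering problem; Dynamic data structures

**Abstract.** The parallel row ordering problem (PROP) asks for orderings of $n$ facilities in two prescribed rows that minimize the flow-weighted sum of distances. Palubeckis explored its insertion neighborhood in $\Theta(n^2)$ time and conjectured the same bound for interchanges. We give a deterministic algorithm that, after $n^{2+o(1)}$ preprocessing of the starting layout, evaluates all interchanges in $O(n^2\log\log n)$ arithmetic operations at every iteration of local search. The cost per iteration is the conjectured $\Theta(n^2)$ if there are $O(n/\log\log n)$ distinct lengths, or if the lengths differ by a factor of at most $n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The general bound also covers reversals, moves between rows, and any fixed number of rows. It rests on tables of superquadratic size that can be repaired in quadratic time after a move. Among schemes that store linear functions of the flows, these tables attain the optimal trade-off between memory and the cost of evaluating a block insertion.

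## 1. Introduction

Large row layout problems are usually solved by methods built on local search. These methods spend most of their time evaluating the neighbors of the current layout, so the cost of this step is a basic question. We study it for the parallel row ordering problem (PROP) of Amaral [2] and for its relatives with more rows.

Let $U$ be a set of $n$ facilities with lengths $L_u>0$ and symmetric real flows $w_{uv}$, where $w_{uu}=0$. A layout $p=(p_1,\dots,p_k)$ arranges the facilities in $k$ rows, which start at a common origin and have no gaps. If $x_u(p)$ is the coordinate of the center of $u$, the objective function is

$$F(p)=\frac12\sum_{u,v\in U}w_{uv}\,|x_u(p)-x_v(p)|. \tag{1}$$

In the $k$-PROP, the row of each facility is prescribed, and the PROP is the case $k=2$. Leaving the rows free gives the corridor allocation problem [3] and the space-free multi-row problem [4]. Throughout, $k$ is fixed, arithmetic operations and comparisons take unit time, and logarithms are binary.

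A *segment move* cuts the rows at a bounded number of places and reassembles the segments into rows, possibly reversing some of them. A *pattern* describes a family of such moves. It specifies the rows and relative order of some marked facilities, cuts on both sides of each mark, and reassembles the resulting, possibly empty, segments by a fixed rule. A neighborhood has *order $c$* if it is generated, over all choices of the marks, by a fixed finite set of patterns with at least two and at most $c$ marks.

Inserting one facility elsewhere, interchanging two facilities, and reversing a segment all have order 2. *Block insertion*, which moves a segment to another place in its row, has order 3.

As in [1], to *explore* a neighborhood is to compute $F$ for each of its members. An *iteration* explores the neighborhood and then performs one segment move. We allow this move to be arbitrary, so our bounds do not depend on the pivoting rule. Table 1 collects the notation.

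**Table 1.** Main notation.

| Notation | Explanation |
|---|---|
| $N$, $y_u$ | Number of elements of the tape, and center of element $u$ on it |
| $\Phi,\ E,\ D$ | Weighted sums of absolute, positive and signed distances |
| $R(i,\delta)$ | Basic quantity returned by the tables |
| $H$ | Depth of the block hierarchy |
| $s_h,\ f_h$ | Minimum size of a level-$h$ block, and bound on its number of children |

### 1.1. Related work

For a single row, Palubeckis [5] explored both the insertion and the interchange neighborhood in $O(n^2)$ time. Herrán et al. [4] gave an $O(n^3)$ insertion procedure for several rows, and Cravo and Amaral [6] used interchanges in an iterated local search for the PROP. Palubeckis [1] then reduced the insertion bound for the PROP to $\Theta(n^2)$. He conjectured the same complexity for interchanges and asked for an extension to the $k$-PROP.

An insertion shifts a segment by the length of one facility, so only $O(n)$ different shifts occur. An interchange shifts it by a difference of two lengths, which gives up to $\Theta(n^2)$ shifts. We know of no published subcubic bound for this case. Standard range searching [9,10] can be used to obtain $O(n^2\log n)$ time per iteration, and we regard that as the baseline.

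Evaluating a move from information stored for its segments is a familiar idea in scheduling [7] and vehicle routing [8]. Our tables use range trees of high degree [9], links between the ranks in nested sorted lists [10], and weight-balanced blocks [11]. Degrees that depend on the level appear in exponential search trees [12]. There they decrease with depth, whereas ours increase. Sorting the shifts afresh would be an instance of sorting $X+Y$, on which there has been recent progress [15,16]. We avoid that problem by merging. Our lower bound adapts Pătraşcu's arguments for range counting [13,14], in particular his use of butterfly graphs.

### 1.2. Contributions of this paper

The main idea is to keep tables that are too large to recompute at each iteration, but of which a move invalidates only $O(n^2)$ entries. The results are as follows.

- After $n^{2+O(1/\log\log n)}$ preprocessing, every neighborhood of order 2 is explored in $O(n^2\log\log n)$ worst-case time per iteration. For runs of at least $n^{1/\log\log n}$ iterations, the same bound holds on average with all preprocessing included. Neighborhoods of order $c\ge3$ are explored from scratch in $O(n^c)$ time (Theorem 2).
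- After the same preprocessing, interchanges within rows take $\Theta(n^2)$ time per iteration, unless the instance has both many distinct lengths and many extremely long facilities (Theorem 3).
- A scheme that stores only $n^2(\log n)^{O(1)}$ linear functions of the flows must, in the worst case, read $\Omega(\log n/\log\log n)$ of them to evaluate a block insertion. Ours reads $O(\log\log n)$, and memory $n^{2+\Omega(1/\log\log n)}$ is necessary for that (Theorem 4).

Section 2 develops the tables, and Section 3 applies them to local search. Section 4 proves the lower bound. Section 5 states what remains open of the conjecture.

## 2. Evaluation of segment moves

Write the rows of the current layout one after another, and append the mirror image of this sequence. Every facility now occurs twice, and both occurrences inherit its length and flows. Append elements of length 1 and zero flow until the number $N<4n$ of elements is a power of two. We call the result the *tape*. We refer to its elements by their current positions and denote their centers by $y_1<\dots<y_N$.

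Both a segment of a row and its reversal are intervals of the tape. Hence a segment move cuts the tape into $O(1)$ intervals and permutes them without reversing any.

For intervals $I,J$ and a real number $\delta$, let

$$\Phi(I,J,\delta)=\sum_{u\in I}\sum_{v\in J}w_{uv}\,|y_u+\delta-y_v|. \tag{2}$$

Define $E(I,J,\delta)$ by replacing $|z|$ in (2) with $z^+=\max(z,0)$, and $D(I,J,\delta)$ by replacing it with $z$. Then $\Phi=2E-D$. We keep two-dimensional prefix sums of $w_{uv}$ and $w_{uv}(y_u-y_v)$. They take $O(n^2)$ time to compute and give any value of $D$ in constant time.

A layout $p'$ obtained by a segment move is made of intervals $I_1,\dots,I_q$ of the tape, where $q=O(1)$. There are offsets $\theta_a$ such that $x_u(p')=y_u+\theta_a$ for $u\in I_a$. Thus

$$F(p')=\frac12\sum_{a,b=1}^{q}\Phi(I_a,I_b,\theta_a-\theta_b). \tag{3}$$

We first reduce these terms to the quantity

$$R(i,\delta)=E([1,i],[1,N],\delta).$$

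**Proposition 1.** *The value $\Phi(I,J,\delta)$ is obtained in constant time from at most four values of the form $R(i,\delta)$ or $R(i,-\delta)$.*

**Proof.** By inclusion and exclusion, it suffices to treat $I=[1,i]$ and $J=[1,j]$ with one value of $R$. Suppose that $y_i+\delta\le y_j$. Then $(y_u+\delta-y_v)^+=0$ for $u\le i$ and $v>j$, so

$$\Phi(I,J,\delta)=2R(i,\delta)-D(I,J,\delta).$$

Otherwise $y_j-\delta<y_i$, and the same argument applies to $\Phi(J,I,-\delta)$. This equals $\Phi(I,J,\delta)$ because the flows are symmetric. □

Fix powers of two $N=s_0>s_1>\dots>s_H=1$, to be chosen later. For each level $h$, we maintain a partition of the tape into intervals, called *blocks*, with between $s_h$ and $4s_h$ elements. Level $h+1$ refines level $h$. Level 0 is the whole tape, and level $H$ consists of single elements. A level-$h$ block has at most

$$f_h=4s_h/s_{h+1}$$

children. Initially all level-$h$ blocks have exactly $s_h$ elements.

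Let $y_P$ denote the center of the first element of a block $P$. For every $h<H$ and every ordered pair $(P,Q)$ of level-$h$ blocks, we store a *table* with two parts.

1. The list of all pairs $(u,v)\in P\times Q$, with their flows, sorted by the key
$$\kappa_{uv}=(y_v-y_Q)-(y_u-y_P).$$
2. For all $r,a,b$, the sums of $1$, $w_{uv}$ and $w_{uv}\kappa_{uv}$ over those of the first $r$ pairs for which $u$ lies in the first $a$ children of $P$ and $v$ lies in the first $b$ children of $Q$.

A table has size $O(s_h^2f_h^2)$ and is built in the same time from the lists of the next level. Indeed, the keys in each of the at most $f_h^2$ child lists differ from the required keys by a constant, so these lists can be merged. The sums for $r+1$ then follow from those for $r$ in $O(f_h^2)$ time.

A table remains valid when $P$ and $Q$ are translated independently of each other. This is the property that the update will use.

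Given $\delta$, define the *rank* of $(P,Q)$ as the number of its pairs with $y_v-y_u<\delta$. These pairs form an initial part of the list, and

$$y_u+\delta-y_v=(\delta+y_P-y_Q)-\kappa_{uv}.$$

Once the rank is known, the table therefore gives in constant time the rank of any pair of children. It also gives $E(P',Q',\delta)$ whenever $P'$ and $Q'$ are unions of consecutive children of $P$ and $Q$.

A shifted interval may overlap many blocks. Nevertheless, one table per level is enough.

**Proposition 2.** *Any $M$ values $R(i,\delta)$, listed in monotone order of $\delta$, can be computed in $O(n^2+MH)$ time. Each uses $O(H)$ stored sums.*

**Proof.** Fix $(i,\delta)$, and let $j$ be the last position with $y_j\le y_i+\delta$. If there is none, then $R(i,\delta)=0$. Otherwise,

$$
\begin{aligned}
y_u+\delta-y_v&<0 &&\text{for } u\le i,\ v>j,\\
y_u+\delta-y_v&>0 &&\text{for } u>i,\ v\le j.
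\end{aligned}\tag{4}
$$

Let $P_h$ and $Q_h$ be the level-$h$ blocks containing $i$ and $j$. Omitting $\delta$ from the notation, put

$$T_h=E(P_h\cap[1,i],\,Q_h\cap[1,j]).$$

By (4), $T_0=R(i,\delta)$. Also, $T_H=w_{ij}(y_i+\delta-y_j)$.

Let $P_h^-$ be the part of $P_h$ that precedes $P_{h+1}$, and define $Q_h^-$ likewise. Then

$$T_h-T_{h+1}=E(P_h^-,\,Q_h\cap[1,j])+E(P_{h+1}\cap[1,i],\,Q_h^-).$$

By the first line of (4), the first term is unchanged if its second interval is extended to $Q_h$. In the second term, extend the first interval to $P_h\setminus P_h^-$. By the second line of (4), every added distance is positive, so the added amount is a value of $D$. We obtain

$$T_h-T_{h+1}=E(P_h^-,Q_h)+E(P_h\setminus P_h^-,\,Q_h^-)-D(P_h\setminus[1,i],\,Q_h^-). \tag{5}$$

Both values of $E$ come from the table of $(P_h,Q_h)$, as does the rank of $(P_{h+1},Q_{h+1})$. Given $j$ and the rank at level 0, summing (5) takes $O(H)$ time.

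To find all ranks at level 0, merge the queries with the level-0 list. To find all positions $j$, group the queries by $i$, preserving their order, and merge each group with $y_1,\dots,y_N$. Both steps take $O(n^2+M)$ time. The blocks containing each position are tabulated in $O(NH)=O(n^2)$ time. □

We next repair the tables after a move.

**Proposition 3.** *After a segment move, the blocks and tables can be restored in time*

$$O\Big(N^2+N\sum_{h<H}s_hf_h^2\Big). \tag{6}$$

**Proof.** The move cuts the tape into $O(1)$ intervals, which we call pieces. For $h<H$, *discard* each old level-$h$ block that contains one of the first $s_h$ or last $s_h$ elements of some piece. Keep the other blocks. At level $h$, only $O(s_h)$ elements lie in discarded blocks.

A kept block lies within one piece, so it is merely translated. The parent of a discarded block is discarded, because $s_{h+1}<s_h$. Hence a kept block retains all its descendants, and the table of two kept blocks remains valid.

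On the new tape, the elements of discarded level-$h$ blocks form maximal intervals, which we call runs. We claim that each run has at least $s_h$ elements. Within a piece, these elements form a prefix and a suffix. If the piece contains a kept block, both have at least $s_h$ elements. A run is either the whole tape or is adjacent to a kept block, and in the latter case it contains such a prefix or suffix. This proves the claim.

Process the levels in the order $H-1,\dots,0$. Each level-$(h+1)$ run lies in a level-$h$ run. Each kept level-$(h+1)$ block lies either in such a run or in a kept level-$h$ block. Thus a level-$h$ run is a union of blocks of the already restored level $h+1$.

Scan these blocks from left to right, closing a new level-$h$ block as soon as it has at least $s_h$ elements. Attach any remainder to the last block closed, which exists by the claim. Every new block has at least $s_h$ and fewer than $2s_h+4s_{h+1}\le4s_h$ elements.

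There are $O(1)$ new blocks at level $h$, and at most $N/s_h$ blocks in all. We therefore rebuild $O(N/s_h)$ tables, each in $O(s_h^2f_h^2)$ time. To avoid moving the other tables, give the blocks identifiers from $\{1,\dots,N/s_h\}$ and reserve a memory slot for each pair of identifiers. New blocks take unused identifiers. Finally, recompute the coordinates and the prefix sums for $D$ in $O(N^2)$ time. □

Bound (6) shows that smaller blocks can afford more children. We let the degrees grow accordingly. Put $\beta^*=\lceil\log n/\log\log n\rceil$.

**Theorem 1.** *For every integer $1\le\beta\le\beta^*$, the block sizes can be chosen so that $H=O((\log n)/\beta)$, the tables are built in $O(4^\beta Hn^2)$ time and memory, and every segment move is processed in $O(n^2)$ worst-case time.*

**Proof.** Let $s_h=N/2^{e_h}$, where $e_0=0$ and

$$e_{h+1}=\min\{\log N,\ e_h+\beta,\ e_h+1+\lfloor e_h/4\rfloor\}. \tag{7}$$

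Apart from the last step, $e_h$ grows by a factor of at least $5/4$ while $1\le e_h<4\beta$, and by the amount $\beta$ afterwards. Since $\beta\le\beta^*$,

$$H=O\big(1+\log\beta+(\log N)/\beta\big)=O((\log n)/\beta).$$

We have $f_h\le4\cdot2^\beta$, so the tables of one level take $O(N^2f_h^2)=O(4^\beta n^2)$ time and memory. We also have $f_h\le8\cdot2^{e_h/4}$. As the $e_h$ are distinct nonnegative integers,

$$\sum_{h<H}s_hf_h^2\le64N\sum_{h<H}2^{-e_h/2}=O(N).$$

Proposition 3 completes the proof. □

For $\beta=\beta^*$, the depth is $O(\log\log n)$, and the construction takes $n^{2+O(1/\log\log n)}$ time and memory.

## 3. Interchange-based local search

Proposition 2 needs its queries in sorted order. This order can also be carried from one iteration to the next.

**Proposition 4.** *Fix a pattern with two marks $u,v$ and two of its segments $I_a,I_b$. After $O(n^2\log n)$ preprocessing, the choices of $(u,v)$ can be listed in order of $\theta_a-\theta_b$ in $O(n^2)$ time per iteration.*

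**Proof.** Identify the marks with their first occurrences on the tape. Every cut is at the end of a row, at $y_u\pm L_u/2$, or at $y_v\pm L_v/2$. The mirror image of a coordinate $z$ is $2\Lambda-z$, where $\Lambda$ is the total length of the facilities.

The offset $\theta_a$ is the total length of the segments preceding $I_a$ in its new row, minus the coordinate of the left end of $I_a$ on the tape. It follows that

$$\theta_a-\theta_b=\gamma_0+\gamma_1y_u+\gamma_2L_u+\gamma_3y_v+\gamma_4L_v. \tag{8}$$

Here $\gamma_1,\dots,\gamma_4$ depend only on the pattern and on $a,b$. The term $\gamma_0$ may also depend on the current row lengths, but not on the marks.

Maintain all $N^2$ ordered pairs of tape elements, sorted by (8) without $\gamma_0$. A move adds a constant to the coordinates within each piece. Split the list into $O(1)$ sublists according to the pieces containing $u$ and $v$. Each sublist is still sorted, so merging restores the order in $O(n^2)$ time. When listing, skip the pairs that are not valid choices of marks. □

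Algorithm 1 puts the parts together.

**Algorithm 1.** Local search with a neighborhood of order 2.

```
1: Build the tape, the tables, and the lists of Proposition 4
2: repeat
3:    for each pattern and each pair (a,b) of its segments do
4:       List the choices of marks in order of θ_a − θ_b
5:       Form the two batches of R-values given by Proposition 1
6:       Evaluate both batches by Proposition 2
7:       Add the resulting terms to the sums (3)
8:    end for
9:    Choose a move, or stop
10:   Perform the move and apply Propositions 3 and 4
11: end repeat
```

**Theorem 2.** *Let the number of rows be fixed.*

*(a) After $n^{2+O(1/\log\log n)}$ preprocessing of the starting layout, every iteration with a neighborhood of order 2 takes $O(n^2\log\log n)$ time.*

*(b) Including all preprocessing, $T$ such iterations take time*

$$O\Big(Tn^2\Big(\log\log n+\frac{\log n}{\log(T+1)}\Big)\Big),$$

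*and $T$ need not be known in advance.*

*(c) For fixed $c\ge3$, a neighborhood of order $c$ can be explored from scratch in $O(n^c)$ time.*

**Proof.** (a) The inner loop of Algorithm 1 runs $O(1)$ times. Its two batches contain the queries with arguments $\delta$ and $-\delta$, respectively. Each is monotone and has $O(n^2)$ members. An iteration thus takes $O(n^2H)$ time. Apply Theorem 1 with $\beta=\beta^*$.

(b) For $\beta=1,\dots,\beta^*$, rebuild the tables with parameter $\beta$ at iteration $4^{\beta-1}$. A completed phase costs $O(4^\beta n^2(\log n)/\beta)$, including its construction, and these bounds grow geometrically. The last parameter used is

$$\beta_T=\min\{\beta^*,\ 1+\lfloor\log_4T\rfloor\},$$

and $4^{\beta_T}\le4T$. The total is therefore $O(Tn^2(\log n)/\beta_T)$, which also covers the initial sorting.

(c) Replace (7) by $e_{h+1}=\min\{\log N,\ e_h+\lceil(\log N)/4\rceil\}$. Then $H\le4$ and $f_h=O(n^{1/4})$, so the tables are built in $O(n^{5/2})$ time. Sort the lists of Proposition 4 directly. For each pattern, fix all but its last two marks, in $O(n^{c-2})$ ways. The fixed marks affect only $\gamma_0$ in (8), so each choice is handled in $O(n^2)$ time. □

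For interchanges within rows, the factor $\log\log n$ is needed for only some of the terms. Let $m$ be the number of distinct lengths. Fix $0<\varepsilon<1$, and let $\lambda$ be the total length of the $\nu=\lceil n^{1-\varepsilon}\rceil$ shortest facilities. Call a facility *long* if its length exceeds $\lambda$, and let $\ell$ be the number of long facilities.

**Theorem 3.** *For fixed $k$ and $\varepsilon$, after the preprocessing of Theorem 2(a), an iteration with the interchange neighborhood of the $k$-PROP takes time*

$$O\big(n^2+n\min(m,\ell)\log\log n\big).$$

*This is the optimal $\Theta(n^2)$ whenever $\min(m,\ell)=O(n/\log\log n)$, in particular if $\max_uL_u\le n^{1-\varepsilon}\min_uL_u$.*

**Proof.** The neighborhood has $\Omega(n^2)$ members, which gives the lower bound.

Consider interchanging $u$ and $v$, where $u$ precedes $v$. The segment $I$ between them is shifted by $\delta=L_v-L_u$. Compare (3) with the same formula for the current layout, cut at the same places. A term can change only if it involves $\{u\}$, $\{v\}$ or $I$, and the term of $I$ with itself does not change.

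If $j$ is the last position with $y_j\le y_u+\delta'$, or $j=0$ if there is none, then

$$\Phi(\{u\},J,\delta')=D(\{u\},J\cap[1,j],\delta')-D(\{u\},J\setminus[1,j],\delta').$$

By Proposition 4 and the proof of Proposition 2, all the required positions $j$ are found in $O(n^2)$ time. This handles the terms with $\{u\}$ or $\{v\}$. The terms between $I$ and the rest of its own row have the form $\pm D$, since $I$ stays on one side of each such segment.

It remains to treat the terms between $I$ and the other rows. For a facility $z$, write $u'\preceq z$ if $u'$ equals $z$ or precedes it in its row. Using the coordinates of the current layout, put

$$G(z,\delta)=\sum_{u'\preceq z}\ \sum_{v'\text{ in other rows}}w_{u'v'}\,|x_{u'}+\delta-x_{v'}|.$$

The new value of these terms is $G(v^-,\delta)-G(u,\delta)$, where $v^-$ is the predecessor of $v$. The old value is the same expression with $\delta=0$, and all values $G(z,0)$ take $O(n^2)$ time directly. Each value of $G$ is a sum of $k-1$ values of $\Phi$, whose shifts differ from $\delta$ by constants that depend only on the two rows. We bound the work in two ways.

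*Few distinct lengths.* The value $G(v^-,\delta)$ is determined by $v$ and $L_u$, and $G(u,\delta)$ is determined by $u$ and $L_v$. Hence there are at most $2nm$ distinct queries. Extract them from the sorted list, skipping repetitions by means of an $n\times m$ array for each of the two kinds. Proposition 2 answers them in $O(n^2+nmH)$ time.

*Few long facilities.* The at most $n\ell$ interchanges that involve a long facility take $O(n^2+n\ell H)$ time. For all others, $|\delta|\le\lambda$.

Call $(u',v')$ *close* if $|x_{u'}-x_{v'}|\le\lambda$. Any other pair contributes an affine function of $\delta$ on $[-\lambda,\lambda]$. Prefix sums of these functions are computed in $O(n^2)$ time.

Any $\nu$ facilities have total length at least $\lambda$. An interval of length $2\lambda$ therefore contains at most $2\nu+2$ centers from each row, and there are $O(n^{2-\varepsilon})$ close pairs. Sort them by $x_{v'}-x_{u'}$.

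Over each row, build a tree of degree at most $\lceil n^\varepsilon\rceil$ and depth $O(1/\varepsilon)$. A node lists, in sorted order, the close pairs with $u'$ below it. For every initial part of this list and every initial set of children, it stores the sums of $1$, $w_{u'v'}$ and $w_{u'v'}(x_{v'}-x_{u'})$. A leaf stores these sums for its own list. Each depth costs $O(n^{2-\varepsilon}n^\varepsilon+n^{1+\varepsilon})=O(n^2)$.

Locate all the shifts in the root list by merging. The stored counts pass each rank down the path to $z$. Along this path, add the contributions of the children to its left, and finally that of the leaf. This gives the close part of $G(z,\delta)$ in $O(1/\varepsilon)$ time.

Taking the better of the two methods, with $H=O(\log\log n)$, proves the bound. If $\max_uL_u\le n^{1-\varepsilon}\min_uL_u$, then $\ell=0$. □

## 4. A lower bound

We now show that tables of quadratic size cannot evaluate general segment moves as quickly. Fix the lengths and a layout $p$. Then each $F(p')$ is a linear form in the flows.

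A *linear scheme of size $S$ and cost $t$* is a set of $S$ linear forms in the flows such that, for every block insertion neighbor $p'$ of $p$, the form $F(p')$ is a linear combination of at most $t$ of them. All coefficients may be arbitrary real numbers, and finding them is free. By (3) and Propositions 1 and 2, our stored sums form such a scheme with $t=O(H)$.

**Theorem 4.** *For all sufficiently large $n$ and all $B$ with $\log n\le B\le n$, there are lengths and a two-row layout of $n$ facilities for which every linear scheme of size at most $Bn^2$ has cost $\Omega(\log n/\log B)$.*

**Proof.** Let $b=\lceil B\rceil^3$, and let $d\ge1$ be the largest integer with $4db^{d+1}\le n/10$. If there is none, the claimed bound is a constant and holds trivially. Otherwise, put

$$A=b^d,\qquad K=4dbA,\qquad M=\lfloor n/4\rfloor,\qquad Z=A+1.$$

We have $d\le\log n$. The maximality of $d$ gives $d=\Omega(\log n/\log B)$ and $A\ge n/(80db^2)$.

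*Path sums.* The butterfly graph has vertices $(h,z)$, where $0\le h\le d$ and $z\in\{0,\dots,b-1\}^d$. Its layer $h$ has an edge from $(h-1,z)$ to $(h,z')$ whenever $z$ and $z'$ agree outside coordinate $h$. There is a unique path from a source $(0,\sigma)$ to a sink $(d,\tau)$. Its edge in layer $h$ is determined by $\tau_1,\dots,\tau_h$ and $\sigma_h,\dots,\sigma_d$.

Read $\sigma$ and $\tau$ as integers in $[0,A-1]$, with $\sigma_d$ and $\tau_1$ as the most significant digits. The pairs $(\sigma,\tau)$ whose path uses a given edge then form a rectangle. Its indicator is a signed sum of four functions $[\sigma\le\alpha][\eta\le\tau]$ with integers $\alpha$ and $0\le\eta\le A$.

Take $M$ copies of the graph and attach an independent variable to every edge. The sum of the variables on the path $(\sigma,\tau)$ in copy $j$ is

$$\Pi_j(\sigma,\tau)=\sum_{i=1}^{K}\omega_{ij}\,[\sigma\le\alpha_i]\,[\eta_i\le\tau], \tag{9}$$

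where each $\omega_{ij}$ is an edge variable or its negative. Number the terms so that $\alpha_1\le\dots\le\alpha_K=A-1$.

*The layout.* Row 2 begins with facilities $v_1,\dots,v_{2K+M}$ of length $Z$. Row 1 contains facilities $u_1,\dots,u_K$ of length 1. Each is preceded by a spacer, whose length is chosen so that

$$x_{u_i}=x_{v_{2i}}-\eta_i-1.$$

The spacer lengths are positive, because $x_{u_1}\ge Z/2$ and $x_{u_{i+1}}-x_{u_i}\ge2Z-A$. After $u_K$ come $M$ facilities of length $Z$ and then $Z$ facilities of length 1. This uses $4K+2M+Z\le n$ facilities. Put the remaining ones at the end of row 2.

Substitute $\omega_{ij}$ for the flow between $u_i$ and $v_{2i+j}$, and zero for all other flows. Identities between linear forms survive this substitution, so the signs cause no difficulty.

Fix $\sigma$, and let $i_0$ be the first index with $\sigma\le\alpha_{i_0}$. For integers $1\le j\le M$ and $0\le z\le Z$, the tail of row 1 contains a segment of length $\delta=jZ+z$. Inserting it just before $u_{i_0}$ gives the objective value

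$$\varphi(\delta)=C+\sum_{i\ge i_0}\sum_{j'=1}^{M}\omega_{ij'}\,|\delta-j'Z-\eta_i-1|,$$

where $C$ does not depend on $\delta$. In the difference $\varphi'(\delta)=\varphi(\delta+1)-\varphi(\delta)$, the term $\omega_{ij'}$ has coefficient $1$ if $j'Z+\eta_i+1\le\delta$, and $-1$ otherwise. Comparing with (9) gives

$$\varphi'(jZ+\tau+1)-\varphi'(jZ)=2\,\Pi_j(\sigma,\tau).$$

Hence, in a scheme of cost $t$, every path sum is spanned by at most $4t$ stored forms.

*Counting.* We may assume that $t\le d$ and, by adding forms, that $S=\lfloor Bn^2\rfloor$. Put $Y=MA$, so that $4tY\le S$.

A *routing* chooses $A$ vertex-disjoint source-to-sink paths in every copy. Each layer of a copy is a disjoint union of $A/b$ complete bipartite graphs $K_{b,b}$. The number of routings is therefore

$$(b!)^{dY/b}\ge(b/3)^{dY}.$$

The $Y$ path sums of a routing lie in a space $V$ spanned by at most $4tY$ stored forms. The number of such spaces is at most

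$$\sum_{i\le4tY}\binom Si\le(3S/Y)^{4tY}.$$

Fix $V$, and call an edge *usable* if it lies on a path whose sum belongs to $V$. Projecting a path sum onto the variables of layer $h$, in all copies, leaves a single variable. Thus at most $\dim V\le4tY$ edges of that layer are usable, an average of at most $4t$ for each of its $Y$ starting vertices.

A routing is determined by one outgoing edge at each of the $dY$ vertices that are not sinks. By the inequality of arithmetic and geometric means, at most $(4t)^{dY}$ routings have all their path sums in $V$. Consequently $(b/3)^{dY}\le(3S/Y)^{4tY}(4t)^{dY}$, that is,

$$4t\log(3S/Y)\ge d\log\frac{b}{12t}.$$

Since $t\le d\le B$, the right-hand side is at least $d\log B$ for large $n$. Moreover, $S/Y=O(Bdb^2)=B^{O(1)}$. It follows that $t=\Omega(d)$. □

For $\log\log n\le\beta\le\beta^*$, the tables of Theorem 1 have size $2^{O(\beta)}n^2$ and cost $O((\log n)/\beta)$. By Theorem 4, this cost is optimal for their size up to a constant factor, even among linear schemes that support no updates.

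## 5. Conclusions and future work

After almost quadratic preprocessing, the interchange neighborhood of the PROP can be explored in $O(n^2\log\log n)$ time at every iteration. The same holds for every neighborhood of order 2 and any fixed number of rows. Our results concern asymptotic running times, and we have not tested the algorithms experimentally.

We have not proved the conjecture of [1] in full. Our bounds for interchanges apply to the iterations of a search rather than to one isolated layout. In addition, a factor of up to $\log\log n$ remains when the numbers of distinct lengths and of long facilities both grow faster than $n/\log\log n$. Theorem 4 does not show that this factor is necessary, because it concerns block insertions and bounded memory. Whether $O(n^2)$ time per iteration is possible for the remaining instances is open.
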